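# Allreduce without Wraparound: Sharp Round Counts for Meshes and Cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

An allreduce schedule is *fully bandwidth-optimal* if it sends the minimum volume, uses only one-hop transmissions, and loads all links equally in each round. Cherniavskii, Kupavskii, Mironov, and Moiseev showed that the fastest such schedule on the $d$-dimensional torus of side $n$ takes $dn+O(1)$ rounds. We determine the optimum when the wraparound links are missing in $q$ of the dimensions.

For fixed $d\ge2$, uncoded schedules, and finely divisible vectors, the optimum on the mesh ($q=d$) is $dn^2+O(n)$ rounds as $n\to\infty$. On a cylinder ($0<q<d$) it is $(1+o(1))(d+q)\,n\log_\Lambda n$ rounds, where $\Lambda=(2d-q)/q$. Thus the torus guarantee fails as soon as one dimension is opened, and a two-dimensional mesh needs asymptotically as many rounds as ring allreduce. For one-hop schedules, we also determine how the round count falls when a small excess bandwidth cost is allowed, again with sharp leading constants.

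## 1 Introduction

Allreduce sums the vectors held by the nodes of a parallel machine and leaves the sum at every node. It runs in each step of data-parallel training, often on a grid-shaped network. Some of these networks are tori. Others, including wafer-scale processors and multi-chip modules [7, 9], lack wraparound links.

In the $\alpha$–$\beta$ model, a schedule pays a fixed latency for each round, plus the transfer time of the busiest link in that round. Cherniavskii et al. [3] asked how few rounds suffice when the second cost is at its absolute minimum. Their SP-allreduce runs symmetric copies of a breadth-first search (BFS) tree. On an equal-sided torus of diameter $H$ it takes $2H$ rounds, which they prove optimal up to one round. They also obtain $2H$ rounds on two-dimensional rectangular tori and HyperX, and they note that symmetrization alone need not balance links in different orbits.

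Could a better construction keep the round count proportional to the diameter on grids with a boundary? Removing the wraparound links deletes at most a $1/n$ fraction of the links and at most doubles the diameter. We show that full bandwidth optimality is still attainable for large $n$, but only with many more rounds.

| Network | Optimal number of rounds | Case $d=2$ |
|---|---|---|
| Torus, $q=0$ [3] | $dn+O(1)$ | $2n+O(1)$ |
| Cylinder, $0<q<d$ | $(1+o(1))(d+q)\,n\log_\Lambda n$ | $(3+o(1))\,n\log_3 n$ |
| Mesh, $q=d$ | $dn^2+O(n)$ | $2n^2+O(n)$ |

*Table 1. Fully bandwidth-optimal allreduce on a grid of side $n$ with $q$ open dimensions. Here $\Lambda=(2d-q)/q$.*

The obstacle is that links pointing toward the boundary have almost nothing useful to carry until the first results come back. Balance therefore forces the early rounds to be small. On a cylinder, the cumulative load can then grow by a factor of about $\Lambda$ every $H$ rounds. On a mesh, it can only grow linearly.

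### 1.1 Our Contributions

We consider fixed $d\ge2$, large $n$, and uncoded one-hop schedules on finely divisible vectors. Let $S_{\min}(\varepsilon)$ be the fewest rounds at bandwidth cost at most $(1+\varepsilon)/d$ vector lengths. Full bandwidth optimality corresponds to the smallest possible value $\varepsilon_0\approx q/(dn)$.

1. On the mesh, $S_{\min}(\varepsilon)=dn/\varepsilon+O(n)$ for every $\varepsilon\ge\varepsilon_0$ (Theorem 4.4). The lower bound is explicit. Full bandwidth optimality needs at least $465$ rounds on the $16\times16$ mesh, against $31$ on the torus.
2. On cylinders, $S_{\min}(\varepsilon)=(1+o(1))(d+q)\,n\log_\Lambda(1/\varepsilon)$ as $\varepsilon\to0$ with $\varepsilon\ge\varepsilon_0$ (Theorem 5.2). Keeping one wrapped dimension thus improves the dependence on $1/\varepsilon$ from linear to logarithmic.
3. We obtain exact per-round balance without link-transitive symmetry. We pipeline a suitable family of BFS trees and fill the idle capacity by rescheduling transmissions at the leaves (Lemma 3.1).

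## 2 Model and Background

### 2.1 Allreduce schedules

We use the synchronous multiport model of [3]. The network has $p$ nodes and $m$ edges, and each edge consists of two directed *links*. Every node holds a vector of $N$ bits, and the reduction is associative and commutative.

A *transmission* sends one partial aggregate of one vector position over one link. It uses only data available at the start of its round, and the schedule does not depend on the input values. Schedules are therefore uncoded and one-hop. For fully bandwidth-optimal schedules, the one-hop property is part of the definition in [3].

A *chain* is a sequence of transmissions for one position, in strictly increasing rounds, each starting where the previous one ended. A correct schedule has, for every position, a chain from every node to every other node. The next lemma is the counting argument of [3, Proposition 2.1], with the timing recorded.

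**Lemma 2.1 (Departures and arrivals).** *Fix a position. We can choose a node $\rho$ and, for each $v\ne\rho$, a transmission sent by $v$ (its departure) and one received by $v$ (its arrival), so that these $2(p-1)$ transmissions are distinct. For distinct $u,v\neq\rho$, the arrival of $v$ comes at least $\operatorname{dist}(u,v)-1$ rounds after the departure of $u$.*

*Proof.* Order the transmissions by round, breaking ties arbitrarily. Call a node informed once chains from all other nodes have reached it, and let $\rho$ be the first informed node. The departure of $v$ is its first transmission, and its arrival is the transmission that makes it informed.

Every departure comes no later than the transmission that informs $\rho$, and every arrival comes after it. Moreover, some chain from $u$ to $v$ starts no earlier than the departure of $u$ and ends no later than the arrival of $v$. This chain occupies at least $\operatorname{dist}(u,v)$ rounds. ∎

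### 2.2 The $\alpha$–$\beta$ model and full bandwidth optimality

We measure loads in units of the vector length. If $\ell_t(e)$ is the load of link $e$ in round $t$, a schedule with $S$ rounds takes time $\alpha S+\beta NQ$, where
$$Q=\sum_{t=1}^S\max_e\ell_t(e).$$
Lemma 2.1 and averaging over the $2m$ links give
$$Q\ge b:=\frac{p-1}{m}.$$
Equality holds exactly when the schedule is fully bandwidth-optimal. As in [3], the constructions assume that the vector can be split into the required chunks. We do not optimize the number of chunks.

Given numbers $w_1,\dots,w_S\ge0$, called *capacities*, we write $W(t)=\sum_{1\le s\le\min(t,S)}w_s$ for every integer $t$.

### 2.3 Grid notation

The grid has node set $\{1,\dots,n\}^d$, with $n\ge3$ and $d\ge2$. Its first $q\ge1$ coordinates are *open* (paths), and the others are *wrapped* (cycles). Edges and links are called open or wrapped accordingly. We have
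$$p=n^d,\qquad m=p\,(d-q/n),\qquad H=q(n-1)+(d-q)\lfloor n/2\rfloor ,$$
where $H$ is the diameter. Put $h=dn>H$ and
$$\varepsilon_0=db-1=\frac{q/(dn)-1/p}{1-q/(dn)}=\frac{q}{dn}+O(n^{-2}).$$
This number is positive. On the mesh it equals $n^{-1}+\dots+n^{-(d-1)}$.

For $\varepsilon\ge\varepsilon_0$, let $S_{\min}(\varepsilon)$ be the minimum number of rounds of a schedule with $Q\le(1+\varepsilon)/d$. Implied constants may depend on $d$.

### 2.4 Related work

**Schedules for tori.** Ring allreduce attains the minimum volume in $2(p-1)$ rounds [10]. Zhao et al. [13] balance BFS schedules by linear programming and obtain bandwidth-optimal allgather in $H$ rounds on all tori. The definition of full bandwidth optimality and the exact round count on equal-sided tori come from [3], which is the closest earlier work. Lu et al. [8] study the number of chunks on even square tori. They show that delaying transmissions can lower round peaks, and they exploit time reversal. We use both ideas.

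**Tree packing.** ForestColl [12], DualColl [1], and Yang [11] optimize steady-state throughput by packing trees. Yang also bounds the effect of link delays in a continuous-time model without rounds. Ordinary pipelining of an optimal packing of depth $O(n)$ gives $Q=b(1+O(n/S))$. For small $\varepsilon$ this yields $S_{\min}(\varepsilon)=O(n/(\varepsilon-\varepsilon_0))$. That bound says nothing at $\varepsilon_0$ and misses the logarithmic behavior of cylinders.

**Meshes.** Allreduce algorithms for meshes appear in [2, 6, 7, 9], under several cost models. Luczynski et al. [9] prove a lower bound for reduction on a line and point to the lack of a strong two-dimensional bound in their model. We know of no earlier lower bound for our problem, on meshes or cylinders, that grows faster than the diameter.

## 3 Tree Plans: Construction and Leaf Shifting

### 3.1 Plans

Fix a root $\rho$. Coordinate $i$ is *available* at $v$ if $v_i\ne\rho_i$. It determines a neighbor of $v$ one step closer to $\rho$; on an even cycle, ties are broken in the positive direction. If every $v\ne\rho$ chooses an available coordinate and takes that neighbor as its parent, we obtain a BFS tree.

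A node is *generic* if all $d$ coordinates are available at it. A generic node has at most one potential child per coordinate, and these potential children are generic too.

A *plan* with $S$ rounds is a probability distribution over a root $\rho$, two BFS trees rooted at $\rho$, and an integer $T$ with $h\le T\le S-h$. The first tree is used for reduction and the second for broadcast. Probabilities represent fractions of the vector. A node at distance $r\geq1$ from $\rho$ sends its subtree aggregate in round $T-r+1$ and receives the result in round $T+r$. We call these the *nominal rounds*.

We distinguish three kinds of transmissions.

- An *early* transmission is a reduction transmission sent by a leaf. It carries a raw input, so it may be moved to any earlier round.
- A *late* transmission is a broadcast transmission received by a leaf. Nothing depends on it, so it may be moved to any later round.
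- All other transmissions are *fixed*.

For a given link, let $E_t$, $L_t$, and $F_t$ be the early, late, and fixed loads with nominal round $t$.

### 3.2 Per-round balance

The next lemma applies the classical interval criterion for scheduling with release times and deadlines [5] to each link.

**Lemma 3.1 (Leaf shifting).** *Consider a plan and capacities $w_1,\dots,w_S$. Suppose that every link has total load at most $W(S)$ and satisfies, for all $t$,*
$$F_t\le w_t,\tag{C1}$$
$$\sum_{s\le t}(F_s+E_s)\le W(t),\tag{C2}$$
$$\sum_{s>t}(F_s+L_s)\le W(S)-W(t).\tag{C3}$$
*Then there is a schedule with $S$ rounds and $Q\le W(S)$.*

*Proof.* Fix a link. A transmission with nominal round $t$ has the interval of admissible rounds $[1,t]$, $[t,S]$, or $\{t\}$. By the supply–demand theorem [4], the load can be assigned within the capacities provided that every set of rounds has enough capacity for the load whose admissible intervals lie inside it.

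Splitting the set into maximal intervals shows that it suffices to check intervals. An interval containing neither $1$ nor $S$ is covered by (C1). A proper prefix is covered by (C2), a proper suffix by (C3), and $[1,S]$ by the bound on the total load.

Move the transmissions of every link at random in the assigned proportions. No dependency is violated, so we obtain a distribution on finitely many correct single-position schedules with $Q\le W(S)$. Minimizing $Q$ over such distributions is a linear program with integer coefficients. A rational optimum gives the chunk sizes. ∎

## 4 Fully Bandwidth-Optimal Allreduce on Meshes

### 4.1 Bandwidth guarantees

Let $q=d$. We use the same random tree for both phases.

**Step 1 (Root).** Choose $\rho$ uniformly.

**Step 2 (Distinguished coordinate).** Let $j$ be the first coordinate with $\rho_j\in\{1,n\}$. If there is none, choose $j$ uniformly.

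**Step 3 (Parents).** Choose $\sigma\in\mathbb Z_d$ uniformly. A generic node $v$ chooses the coordinate congruent to $v_j+\sigma$ modulo $d$. Every other nonroot node chooses an available coordinate uniformly.

**Lemma 4.1 (Link loads).** *For large $n$, every link has the following properties.*

1. *Its total load is $b$. Conditional on its edge being in the tree, the deeper endpoint has expected depth at most $h/2$.*
2. *Its early load and its late load are each at least $\lambda=(1-3/n)^{d-1}/(dn)$.*
3. *Its fixed load is at most $b-1/(2d^2)$.*

*Proof.* Consider a link $u\to v$ in coordinate $i$, and let $I=\{l\ne i:\rho_l\ne u_l\}$. Given $\rho$, each node's choice is uniform on its available coordinates. Hence the edge is in the tree with conditional probability $1/(|I|+1)$. The law of $|I|$ is the same for all edges, so every edge has probability $(p-1)/m=b$. Each direction of a tree edge is used once, so the link has load $b$.

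Conditional on $I$, the event that the edge is in the tree is independent of $\rho$, and each coordinate contributes at most $n/2$ to the expected depth. This proves (1).

A generic node that chooses $j$ is a leaf. Indeed, its potential children in the other coordinates have the same $j$th coordinate, so they choose $j$. Its potential child in coordinate $j$ does not choose $j$, because $d\ge2$.

Suppose that $\rho_i$ is the end of the path toward which the link points, and that $\rho_l\notin\{1,n,u_l\}$ for all $l\ne i$. This has probability at least $(1-3/n)^{d-1}/n$. Then $j=i$ and $u$ is generic, so with probability $1/d$ the node $u$ is a leaf with parent $v$. This bounds the early load. The late load equals the early load of the reverse link, which proves (2).

With probability at least $(1-3/n)^d\ge1/2$, no coordinate of $\rho$ is $1$ or $n$ and $|I|=d-1$. Then, with probability $1/d^2$, we have $j=i$ and the deeper endpoint chooses $i$. The transmission on the link is then early or late, which proves (3). ∎

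**Theorem 4.2 (Mesh schedule).** *For fixed $d\ge2$, large $n$, and every $\varepsilon\ge\varepsilon_0$, the mesh satisfies $S_{\min}(\varepsilon)\le dn/\varepsilon+O(n)$.*

*Proof.* Since $S_{\min}$ is nonincreasing, we may assume $\varepsilon\le1/(16d+14)$. Put
$$C=\frac{1+\varepsilon}{d},\qquad B=b-\lambda,\qquad \Delta=C-B>0,\qquad J=\left\lceil\frac{Cb}{\Delta B}\right\rceil.$$
We have $1\le dB\le1+O(n^{-2})$ and $b/B=1+O(1/n)$. Since $\varepsilon\ge1/n$, it follows that $J=1/\varepsilon+O(1)$.

*Capacities.* Group the rounds into blocks of length $h$, with constant capacity in each block. Start with three blocks of capacity $w/2$, followed by $4d$ blocks of capacities $(1/2+i/(8d))w$ for $i=1,\dots,4d$. Continue with $J$ blocks of capacity $w$, and end with the first $4d+3$ blocks in reverse order. Then
$$S=h(J+8d+6)=dn/\varepsilon+O(n).$$
Choose $w$ so that $W(S)=C$. Then $C/(J+8d+6)\le hw\le C/J$. Using $b/B\le3/2$ and $C/\Delta\ge1/\varepsilon\ge16d+14$, we obtain
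$$\Delta/2\le hw\le\Delta B/b\le\Delta.\tag{1}$$

*Timing.* Independently of the tree, choose $\xi$ uniformly in the interval $[\Delta/2,\,C-\Delta/2]$, which has length $B$. Let $T$ be the least $t$ with $W(t)\ge\xi$. The first and last blocks each have total capacity $hw/2\le\Delta/2$, so $h\le T\le S-h$. Also,
$$\Pr(T=t)\le dw_t,\qquad \Pr(T\le t)\le\frac{(W(t)-\Delta/2)_+}{B}.\tag{2}$$
Every link has total load $b\le C$. It remains to check the three conditions of Lemma 3.1.

*Condition (C1).* Capacities of rounds at most $h$ apart differ by a factor of at most $1+1/(4d)$. Lemma 4.1(3) and (2) give
$$F_t\le\Big(1+\varepsilon_0-\frac1{2d}\Big)\Big(1+\frac1{4d}\Big)w_t\le w_t.$$

*Condition (C2).* For a transmission, let $r$ be the depth of the deeper endpoint of its edge. By Lemma 4.1, the transmissions on a link that are not late have total load at most $B$, and their load-weighted sum of $r$ is at most $bh/2$. A nominal round at most $t$ requires $T\le t+r$.

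If $W(t)\ge\Delta/2$, use $W(t+r)\le W(t)+rw$. By (1) and (2), the left side of (C2) is at most
$$W(t)-\frac\Delta2+\frac{bhw}{2B}\le W(t).$$
If $W(t)<\Delta/2$, then $t<2h$, because $W(2h)=hw\ge\Delta/2$. Hence $W(t+r)\le W(t)+hw/2\le W(t)+\Delta/2$, and (2) again bounds the left side by $W(t)$.

*Condition (C3).* A nominal round greater than $t$ requires $T>t-r$. We have $\Pr(T>t)\le(C-W(t)-\Delta/2)_+/B$, and the load that is not early is at most $B$. The capacities are symmetric in time, so the argument for (C2) applies with $C-W$ in place of $W$. ∎

### 4.2 Optimality

**Proposition 4.3 (Two distant corners).** *Suppose that a network has two nodes of degree at most $d$ at distance at least $H\ge2$. For $\varepsilon>0$, every one-hop schedule with $Q\le(1+\varepsilon)/d$ has more than $(H-1)/\varepsilon$ rounds.*

*Proof.* Call the nodes $u$ and $v$, and set $w_t=\max_e\ell_t(e)$. Every position has a chain from $u$ to $v$. For any $t$, this chain either starts by round $t$ or ends in round $t+H$ or later. Counting the capacity of the links that leave $u$ and enter $v$ gives
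$$1\le d\,W(t)+d\,\big(Q-W(t+H-1)\big).$$
Thus any $H-1$ consecutive rounds have total capacity at most $Q-1/d$. Covering the schedule by $z=\lceil S/(H-1)\rceil$ such windows gives $Q\le z(Q-1/d)$. Therefore
$$\frac{S}{H-1}+1>z\ge1+\frac1{dQ-1}\ge1+\frac1\varepsilon.\qquad∎$$

**Theorem 4.4 (Optimal round count on meshes).** *For fixed $d\ge2$ and large $n$, the mesh satisfies, uniformly in $\varepsilon\ge\varepsilon_0$,*
$$S_{\min}(\varepsilon)=\frac{dn}{\varepsilon}+O(n).$$
*In particular, the fastest fully bandwidth-optimal schedule has $dn^2+O(n)$ rounds.*

*Proof.* Opposite corners have degree $d$ and distance $d(n-1)$. Since $1/\varepsilon\le n$, Proposition 4.3 gives $S_{\min}(\varepsilon)>dn/\varepsilon-(d+1)n$. Theorem 4.2 gives the upper bound. Finally, $1/\varepsilon_0=n+O(1)$. ∎

For $d=2$ we have $\varepsilon_0=1/n$. Every fully bandwidth-optimal schedule then has more than $2n^2-3n$ rounds, compared with $2n^2-2$ for ring allreduce.

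Proposition 4.3 also applies to damaged tori. Delete $d$ edges at each of two nodes whose distance is the torus diameter $H$. Then $db-1=1/(p-2)$, so no fully bandwidth-optimal schedule has at most $(H-1)(p-2)$ rounds. We do not determine the optimum for this network.

## 5 Extension to Cylinders

Let $0<q<d$ and $\Lambda=(2d-q)/q$.

### 5.1 Bandwidth guarantees

The boundary of a cylinder contains wrapped links, which can serve either phase. In the first half of the schedule, we let the reduction favor these links and let the broadcast favor the open links. This allows the round capacities to grow exponentially. The second half is the time reversal of the first.

**Theorem 5.1 (Cylinder schedule).** *Fix $0<q<d$ and $0<\kappa<2\ln\Lambda/(d+q)$. For all sufficiently small $\varepsilon$ and all $n$ with $\varepsilon_0\le\varepsilon$,*
$$S_{\min}(\varepsilon)\le\frac{2n}{\kappa}\ln\frac1\varepsilon+O_{d,\kappa}(n).$$

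Appendix A contains the proof.

### 5.2 Optimality

**Theorem 5.2 (Optimal round count on cylinders).** *Fix $0<q<d$. As $\varepsilon\to0$, uniformly over all $n$ with $\varepsilon_0\le\varepsilon$,*
$$S_{\min}(\varepsilon)=(1+o(1))\,(d+q)\,n\log_\Lambda\frac1\varepsilon.$$
*In particular, the fastest fully bandwidth-optimal schedule has $(1+o(1))(d+q)\,n\log_\Lambda n$ rounds.*

*Proof.* The upper bound follows from Theorem 5.1 by letting $\kappa$ approach $2\ln\Lambda/(d+q)$. For the lower bound, take a schedule with $Q\le(1+\varepsilon)/d$ and set $w_t=\max_e\ell_t(e)$.

Let $A$ be the set of nodes whose open coordinates all lie in $\{1,n\}$, and put $a=|A|\ge n$. There are $qa$ links entering $A$, $qa$ links leaving it, and $2(d-q)a$ links inside it, for a total of $2da$.

Apply Lemma 2.1 to every position. Let $X(t)$ and $Y(t)$ count the departures and arrivals of nodes of $A$ by round $t$, averaged over positions and divided by $a$. Then $X(S)=Y(S)\ge1-1/a$.

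Reflecting the open coordinates and shifting the wrapped ones by $\lfloor n/2\rfloor$ permutes $A$ and moves each node a distance $H$. If the image of $u$ has its arrival by round $t+H-1$, then either $u=\rho$ or $u$ has its departure by round $t$. Hence
$$Y(t+H-1)\le X(t)+1/a.\tag{3}$$

The $2da$ links have total capacity $2daQ$. The part not occupied by the counted departures and arrivals is at most $a\omega$, where
$$\omega=2\varepsilon+2/a=O(\varepsilon).$$
A link entering $A$ cannot carry the departure of a node of $A$. Since departures and arrivals are distinct transmissions, we get
$$Y(t)\ge qW(t)-\omega,\qquad X(t)\le2dW(t)-Y(t)\le(2d-q)W(t)+\omega.$$
Together with (3), these inequalities give
$$W(t+H-1)\le\Lambda W(t)+3\omega/q.$$
Starting from $W(0)=0$ and using $q(\Lambda-1)\ge2$, we find that the first $z(H-1)$ rounds have total capacity at most $2\omega\Lambda^z$.

The same bound holds for the last $z(H-1)$ rounds. To see this, write $\bar X(t)=X(S)-X(t)$, and define $\bar Y$ and $\bar W$ likewise. A link leaving $A$ cannot carry the arrival of a node of $A$, so $\bar X\ge q\bar W-\omega$ and $\bar Y\le(2d-q)\bar W+\omega$. Inequality (3) reads $\bar X(t)\le\bar Y(t+H-1)+1/a$. Thus $\bar W(t)\le\Lambda\bar W(t+H-1)+3\omega/q$, and we iterate from $\bar W(S)=0$.

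Taking $z=\lceil S/(2H-2)\rceil$ gives $1/d\le Q\le4\omega\Lambda^z$. Therefore
$$S\ge(2H-2)\big(\log_\Lambda(1/\varepsilon)-O(1)\big).$$
We have $2H-2=(d+q)n-O(1)$, and $\varepsilon\to0$ forces $n\to\infty$. This proves the lower bound. The last claim follows from $\varepsilon_0=\Theta(1/n)$. ∎

## 6 Conclusion

Among equal-sided grids of fixed dimension $d\ge2$, only the torus admits uncoded, fully bandwidth-optimal allreduce in a number of rounds proportional to the diameter. Opening some dimensions costs a factor of order $\log n$, and opening all of them costs a factor of $(1+o(1))n$. For one-hop schedules the separation persists under a small bandwidth tolerance $\varepsilon$, with factors of order $\log(1/\varepsilon)$ and $1/\varepsilon$.

Our constructions are asymptotic and use finely divided vectors. We leave open the number of chunks they need and the effect of multi-hop transmissions when $\varepsilon>\varepsilon_0$.

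## Appendix A. The Cylinder Schedule

We prove Theorem 5.1. Constants, including those in $O(\cdot)$, now depend only on $d$ and $\kappa$. We first choose a small $\delta>0$, then an integer $K\ge1/\delta$ large in terms of $\delta$. Finally, we take $\varepsilon$ so small that $\varepsilon_0\le\varepsilon$ forces $n\ge K$.

The root $\rho$ is always uniform. A *rule* gives each nonroot node a distribution on its available coordinates, and the nodes choose independently. For a link $u\to v$, call $\rho$ *ahead* if $v$ is one of the possible parents of $u$, and let $x$ be the fraction of roots that are ahead. We always have $x\ge1/n$, and $x=1/2+O(1/n)$ on wrapped links.

### A.1 A rule with uniform total loads

Give weight $1$ to open coordinates and weight $\theta\in[1/2,2]$ to wrapped ones. Let each node choose among its available coordinates in proportion to weight.

As in Lemma 4.1, the probability that an edge is in the tree depends only on whether it is open or wrapped. A given node is nongeneric with probability at most $d/n$, so the two edge probabilities are
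$$\frac1{q+(d-q)\theta}+O(1/n)\quad\text{and}\quad\frac\theta{q+(d-q)\theta}+O(1/n).$$
By continuity they agree for some $\theta=1+O(1/n)$, and then both equal $b$. We call this the *base rule*. In all the rules below, nongeneric nodes follow the base rule.

### A.2 Rules for exponential growth

Let $o=(1,\dots,1)$, and let $v[i]$ be the node $v$ with its $i$th coordinate replaced by $1$. For $|k|\le\kappa$, define
$$M_k(v)=\mathbb E\,e^{k\operatorname{dist}(v,\rho)/n},\qquad c_k=\frac{M_k(o)+M_{-k}(o)}{2d}.$$
In the rule $\pi^k$, a generic node $v$ chooses the open coordinate $i$ with probability $c_k/M_k(v[i])$. The wrapped coordinates share the remaining probability equally. These probabilities are Lipschitz in $k$, uniformly in $n$, and all equal $1/d$ at $k=0$.

We check that the rule is valid. The variable $\operatorname{dist}(o,\rho)$ stochastically dominates $\operatorname{dist}(v,\rho)$, so $M_k(v)\ge M_{-|k|}(o)$ for every $v$. Up to $O(1/n)$, the variable $\operatorname{dist}(o,\rho)/n$ is a sum of independent uniform variables, $q$ on $[0,1]$ and $d-q$ on $[0,1/2]$. This sum is symmetric about $(d+q)/4$, so
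$$M_{|k|}(o)/M_{-|k|}(o)=e^{|k|(d+q)/2}+O(1/n).$$
The open probabilities therefore sum to at most
$$\frac q{2d}\big(1+e^{\kappa(d+q)/2}\big)+O(1/n).$$
By the choice of $\kappa$, this is smaller than $q(1+\Lambda)/(2d)=1$ by a constant. All $M_k(v)$ lie between two positive constants, so all $d$ probabilities are at least $2\gamma_0$ for some constant $\gamma_0>0$.

For a link $u\to v$ and $0\le k\le\kappa$, define
$$U(k)=c_k^{-1}\,\mathbb E_{\pi^k}\big[e^{k\operatorname{dist}(u,\rho)/n};\ v\text{ is the parent of }u\big],$$
$$V(k)=c_k^{-1}\,\mathbb E_{\pi^{-k}}\big[e^{-k\operatorname{dist}(v,\rho)/n};\ u\text{ is the parent of }v\big].$$
These describe the normalized reduction and broadcast loads when the probability of $T$ grows like $e^{kT/n}$.

**Lemma A.1 (Loads under exponential growth).** *Up to additive errors $O(1/n)$, the following hold.*

1. *On an open link, $U(k)+V(k)=1$ and $U(k)\le x$.*
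2. *On a wrapped link, $U(k)+V(k)\le1$, with equality at $k=0$. Moreover, $V(k)$ is at least a positive constant.*

*Proof.* We omit additive errors $O(1/n)$. They come from nongeneric nodes, ties on cycles, and replacing sums by integrals. Put
$$\psi_k(y)=\int_0^ye^{ks}\,ds\Big/\int_0^1e^{ks}\,ds.$$
The substitution $s\mapsto1-s$ gives
$$\psi_k(y)+\psi_{-k}(1-y)=1.\tag{4}$$

The expectations factor over coordinates. On an open link in coordinate $i$, the factors of the other coordinates cancel against those of $M_k(u[i])$. This leaves $U(k)=\psi_k(x)$, and in the same way $V(k)=\psi_{-k}(1-x)$. Now (1) follows from (4) and the convexity of $\psi_k$ for $k\ge0$.

On a wrapped link, the roots ahead contribute half of $M_k(u)$. Hence
$$2(d-q)c_kU(k)=M_k(u)-c_k\sum_{i\le q}\frac{M_k(u)}{M_k(u[i])}.$$
Since $u$ and $v$ have the same open coordinates, the same formula with $-k$ on the right gives $V(k)$.

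With $y=u_i/n$, the $i$th ratio is $\psi_k(y)+\psi_k(1-y)$. By (4), its values at $k$ and $-k$ sum to $2$. Therefore
$$2(d-q)c_k\big(U(k)+V(k)\big)=M_k(u)+M_{-k}(u)-2qc_k\le2(d-q)c_k.$$
The inequality uses stochastic domination and the monotonicity of $\cosh$ on $[0,\infty)$. It is an equality at $k=0$. Finally, $u$ is the parent of $v$ with at least constant probability, which bounds $V(k)$ from below. ∎

### A.3 The plan

**Step 1 (Timing).** Put
$$t_0=2h+\Big\lceil\frac n\kappa\ln\frac1\varepsilon\Big\rceil,\qquad t_1=t_0+Kn,\qquad\tau=t_1+K^2n,\qquad S=2\tau+1.$$
Let $k(t)$ equal $\kappa$ up to $t_0$, decrease linearly to $0$ at $t_1$, and remain $0$ afterwards. Define positive numbers $g(t)$ by
$$g(t+1)=g(t)\,e^{k(t)/n},\qquad g(S-t)=g(t)\qquad(1\le t\le\tau).$$
Scale them so that $\Pr(T=t)=g(t)$, for $h\le t\le S-h$, is a probability distribution. Choose $T$ independently of $\rho$. Then
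$$\max_tg(t)\le\frac1{2K^2n},\qquad\sum_{t\le t_1}g(t)=O(1/K),\qquad\sum_{t\le2h}g(t)=O(\varepsilon/K^2).\tag{5}$$

**Step 2 (Trees).** Suppose $T\le\tau$. For the reduction tree, use $\pi^{k(T)}$ with the open probabilities of generic nodes multiplied by $1-\delta$. For the broadcast tree, independently use $\pi^{-k(T)}$ with these probabilities multiplied by $1+\delta$. In both cases the wrapped coordinates share the remainder equally. For $T>\tau$, use the two rules of $S-T$ with their roles exchanged.

**Step 3 (Exact totals).** At a generic node, the reduction rules and the broadcast rules have the same average over $T$. For $t_1\le T\le S-t_1$, the factors $1\pm\delta$ cancel in this average. By (5), each averaged probability is therefore $1/d+O(1/K)$.

Add to all rules at this node the difference between the base rule and their average. This correction has sum zero and size $O(1/K)$. Both averages now equal the base rule, so every link has total load exactly $b$. All probabilities at generic nodes remain at least $\gamma_0$.

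**Step 4 (Capacities).** For $t\le\tau+1$, put
$$w_t=w_{S+1-t}=\nu\,c_{k(t)}\,g(t),$$
with $\nu$ chosen so that $W(S)=b$. Since $c_0=1/d$, (5) gives $\nu=1+O(1/K)$.

We apply Lemma 3.1 with an extra capacity $\eta=(\varepsilon-\varepsilon_0)/(2d)$ in each of the rounds $1$ and $S$. The total capacity is then $(1+\varepsilon)/d$. Below, $w_t$ and $W$ do not include this extra capacity.

### A.4 Per-round balance

The plan and the capacities are invariant under reversing time and all links. This reversal exchanges early and late transmissions, and it turns (C2) at $t$ into (C3) at $S-t$. It therefore suffices to prove (C1) for $t\le\tau+1$, and (C2) and (C3) for $t\le\tau$.

Fix a link and a round $t\le\tau+1$. Write its nominal reduction and broadcast loads as $\hat U_tw_t$ and $\hat V_tw_t$, and abbreviate $U=U(k(t))$ and $V=V(k(t))$. Only values of $T$ within $h$ of $t$ contribute. For these values,
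$$k(T)=k(t)+O(1/K),\qquad g(T)=g(t)\,e^{k(t)(T-t)/n}\,\big(1+O(1/K)\big).$$
The definitions of $U$ and $V$ now give
$$\hat U_t\le U+O(\delta),\qquad\hat V_t\le V+O(\delta).\tag{6}$$
For open links and $t\le\tau-h$, they give more precisely
$$\hat U_t\le(1-\delta)U+O(1/K),\qquad\hat V_t\le(1+\delta)V+O(1/K).\tag{7}$$
For $t>2h$, the restriction $T\ge h$ removes no terms. Then (6) and (7) hold as equalities, with errors of the stated orders.

A generic node has at most $d$ potential children, and each avoids it with probability at least $\gamma_0$. It is thus a leaf with probability at least $\gamma=\gamma_0^d$, independently of its own choice. Hence
$$E_t\ge\big(\gamma\hat U_t-O(1/n)\big)w_t,\qquad L_t\ge\big(\gamma\hat V_t-O(1/n)\big)w_t.\tag{8}$$
By (5), the rounds in $(\tau-h,\tau]$ have total capacity and total load $O(1/K^2)$, whereas $W(\tau-h)\ge1/(3d)$.

**Condition (C1).** By (6), (8), and Lemma A.1,
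$$F_t/w_t\le1-\gamma+O(\delta)\le1.$$

**Condition (C2).** By (8),
$$(F_s+E_s)/w_s\le\hat U_s+(1-\gamma)\hat V_s+O(1/n).$$
For $s\le\tau-h$, the right side is at most $1-\delta/2$. On an open link this follows from (7) and Lemma A.1(1), since $(1-\gamma)(1+\delta)\le1-\delta$. On a wrapped link the right side is at most $1-\gamma V+O(\delta)$, and $V$ is bounded below by a constant.

This proves (C2) up to round $\tau-h$, with a surplus of at least $\delta/(6d)$ at that round. The surplus covers the remaining load $O(1/K^2)$ up to round $\tau$.

**Condition (C3).** Since the total load equals $W(S)$, it suffices to show that
$$Z(t):=\sum_{s\le t}(1-\hat U_s-\hat V_s)\,w_s\le\eta+\sum_{s>\tau}E_s\qquad(t\le\tau).\tag{9}$$

We have $T>\tau+h$ with probability at least $1/3$. Independently, the root is ahead and the sender is generic with probability at least $x/2$. Given these events, the sender is a leaf of the reduction tree attached by this link with probability at least $\gamma_0\gamma$. Thus
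$$\sum_{s>\tau}E_s\ge\gamma_1x,\qquad\text{where }\gamma_1=\gamma_0\gamma/6.$$

Suppose first that $x\ge1/5$. The rounds up to $t_1$ contribute $O(1/K)$ to $Z(t)$. In later rounds $k(s)=0$, so $\hat U_s+\hat V_s\ge1-O(\delta)$ by Lemma A.1 and the equality case of (6). Hence $Z(t)\le O(\delta)\le\gamma_1/5$, which proves (9).

Suppose now that $x<1/5$. The link is open, and Lemma A.1 gives $V-U\ge1/2$. For $2h<s\le\tau-h$, the equality case of (7) gives
$$\hat U_s+\hat V_s\ge1+\delta/2-O(1/K)\ge1+\delta/4.$$
These rounds decrease $Z$, and their total decrease exceeds the contribution $O(1/K^2)$ of the rounds in $(\tau-h,\tau]$. By (5),
$$Z(t)\le W(2h)=O(\varepsilon/K^2).$$
On the other hand, $x\ge1/n\ge\varepsilon_0/2$. The right side of (9) is therefore at least
$$\frac{\varepsilon-\varepsilon_0}{2d}+\frac{\gamma_1\varepsilon_0}2=\Omega(\varepsilon).$$
For large $K$, this proves (9).

Lemma 3.1 now gives a schedule with $Q\le(1+\varepsilon)/d$ and
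$$S=\frac{2n}\kappa\ln\frac1\varepsilon+O(K^2n)$$
rounds. Since $K$ depends only on $d$ and $\kappa$, Theorem 5.1 follows. ∎
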